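# A Sharp Complexity Threshold for Critical Points of Nonconvex Total Variation Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denoising by nonconvex total variation is a standard application of difference-of-convex (DC) programming. The DC Algorithm (DCA) and its inertial variants seek only a critical point of this model. We determine the complexity of that task for the isotropic model on the pixel grid, with the logarithmic or the rational penalty. The fidelity weight $\mu$ and the concavity parameter $a$ are fixed positive rationals. The input is an image with unrestricted rational entries and a tolerance, both written in binary. If $\mu\ge 8a$, the model is convex and the task takes polynomial time. We prove that for every $\mu<8a$ it is complete for the class $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$. In this range no acceleration of DCA has running time polynomial in the input length, unless all of CLS is solvable in polynomial time. The proof encodes a copositive quadratic program in the pixel values alone.

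## 1 Introduction

A DC program asks to minimize $f=f_1-f_2$ with $f_1,f_2$ convex. The DC program studied here is the denoising model

$$
\min\Big\{f(X):=\frac{\mu}{2}\|X-Y\|^2+\sum_{i,j}\phi_a(\|\nabla X_{i,j}\|):\ X\in\mathbb R^{m\times n}\Big\}.\tag{P}
$$

Here $Y$ is the observed image and $\nabla X_{i,j}=(X_{i+1,j}-X_{i,j},\,X_{i,j+1}-X_{i,j})$. A difference that leaves the image is replaced by zero. Concave penalties $\phi_a$ are used because they preserve edges [11]. We work under the following assumption.

**Assumption 1.**

- (a) Either $\phi_a(r)=\log(1+ar)/a$ or $\phi_a(r)=r/(1+ar/2)$.
- (b) The parameters $\mu,a>0$ are fixed rationals.
- (c) The input consists of a rational matrix $Y$ of any size and a rational tolerance $\varepsilon>0$, written in binary.

Let $\mathrm{TV}(X)=\sum_{i,j}\|\nabla X_{i,j}\|$. The usual decomposition of (P) is $f_1=\frac\mu2\|\cdot-Y\|^2+\mathrm{TV}$ and $f_2=f_1-f$, where $f_2$ is convex and smooth. DCA [21] iterates the map

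$$
G(X):=\operatorname{argmin}\{f_1(Z)-\langle\nabla f_2(X),Z\rangle:\ Z\in\mathbb R^{m\times n}\},
$$

whose fixed points are the critical points of (P). We call $X$ *$\varepsilon$-critical* if $\|X-G(X)\|\le\varepsilon$.

Many methods aim to speed up this iteration. De Oliveira and Tcheou [7] added a heavy-ball term and applied it to (P), and Phan et al. [22] used Nesterov's extrapolation. You and Niu [23] enlarged the admissible inertial step-size. They tested their method on copositivity problems and on (P), using the rational penalty with $a=6$ and $0.8\le\mu\le1.6$. More recent DC methods for related imaging models include [17, 18]. The general worst-case bounds for DCA are polynomial in $1/\varepsilon$ [1, 12]. The question behind these works is how far acceleration can go. In particular, can some method exploit the structure of (P) and run in time polynomial in the size of $Y$ and in $\log(1/\varepsilon)$?

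Earlier complexity results do not answer this question. For large $\mu/a$ the model is convex, which is the basis of the convex-nonconvex strategy [16]. Global minimization of Potts and Mumford–Shah type energies is NP-hard [2, 4], but this says nothing about critical points. The natural class for critical points is CLS [5]. It equals $\mathrm{PPAD}\cap\mathrm{PLS}$ [9], and it contains hard problems under cryptographic assumptions [15].

The closest result is due to Fearnley, Goldberg, Hollender and Savani [10]. They showed that computing a KKT point of a quadratic program over a box is CLS-complete; see also [3, 24]. Their reduction chooses the interaction graph and its coefficients. In (P) the graph is the pixel grid, all interactions are identical, there are no constraints, and only $Y$ can be chosen.

In this paper we show that, under Assumption 1, finding an $\varepsilon$-critical point is CLS-complete whenever $\mu<8a$. This is exactly the range in which (P) is nonconvex for large images, and it contains the parameters of [23]. To our knowledge, no hardness result for critical points of this model was known.

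Our *contributions* are: (1) the complexity classification for all $\mu$ and $a$ under Assumption 1; (2) for every $\mu<8a$, a patch of pixels that acts as a nonnegativity constraint and has no unwanted critical points; (3) an embedding of strictly copositive quadratic programs on a grid into (P), which links the two test problems of [23].

Section 2 collects preliminaries. Section 3 states the main theorem and proves the upper bounds. Section 4 constructs the patches, and Section 5 gives the reduction. Section 6 lists the remaining questions.

## 2 Notations and preliminaries

Norms of vectors and images are Euclidean, and norms of operators are spectral. We write $z=z^+-z^-$ for the entrywise positive and negative parts. The letters $c,C$ and the symbol $O(\cdot)$ refer to positive constants that depend only on the penalty and on $\mu/a$.

Replacing $(X,Y,\mu,\varepsilon)$ by $(aX,aY,\mu/a,a\varepsilon)$ reduces the problem to $a=1$. **All proofs use this normalization.** Then

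$$
\phi'(r)=(1+r/\nu)^{-\nu},
$$

with $\nu=1$ for the logarithmic penalty and $\nu=2$ for the rational one. The function $-\phi''$ decreases strictly from $1$ to $0$, and

$$
1-r\le\chi(r):=(1+r/2)^{-2}\le\phi'(r)\le1-r+r^2\qquad(r\ge0).\tag{1}
$$

The function $\psi(r):=r\chi(r)$ is concave and increasing on $[0,2]$, and decreasing afterwards.

The *triangle* with *apex* $(i,j)$ is $T=\{(i,j),(i+1,j),(i,j+1)\}$. Its other two pixels are its *legs*, and its two *edges* join the apex to the legs. The row index $i$ increases downwards. Put $D_TX=\nabla X_{i,j}$ and $\Phi(v)=\phi(\|v\|)$. Then $\partial\Phi(v)=\{\phi'(\|v\|)v/\|v\|\}$ for $v\neq0$, and $\partial\Phi(0)$ is the unit disc. Moreover,

$$
\partial f(X)=\partial f_1(X)-\nabla f_2(X)=\mu(X-Y)+\sum_TD_T^\top\partial\Phi(D_TX).
$$

Each pixel lies in at most three triangles. Hence, if all $\|\xi_T\|\le1$,

$$
\Big\|\sum_TD_T^\top\xi_T\Big\|_\infty\le2+\sqrt2.\tag{2}
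$$

The function $\|\cdot\|-\Phi$ is convex with 1-Lipschitz gradient, and $\sum_T\|D_TX\|^2\le8\|X\|^2$. Thus $\nabla f_2$ is 8-Lipschitz. Together with the $\mu$-strong convexity of $f_1$, this gives

$$
f(G(X))\le f(X)-\tfrac\mu2\|X-G(X)\|^2,\tag{3}
$$

$$
\operatorname{dist}(0,\partial f(G(X)))\le8\|X-G(X)\|,\qquad \mu\|X-G(X)\|\le\operatorname{dist}(0,\partial f(X)).\tag{4}
$$

We use two results from complexity theory.

**Lemma 1 ([9]).** $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$.

**Lemma 2 ([10]).** *The following problem is CLS-complete. Given a rational quadratic polynomial $q_0$ on $\mathbb R^k$ and $\delta_0>0$ in binary, find $x\in[0,1]^k$ such that $\partial_iq_0(x)\le\delta_0$ whenever $x_i>0$, and $\partial_iq_0(x)\ge-\delta_0$ whenever $x_i<1$.*

## 3 The complexity threshold

Let CRIT be the problem of finding a rational $\varepsilon$-critical point of (P). The ellipsoid method [13] approximates $G(X)$ in time polynomial in the input length and the number of required digits. To make solutions checkable, we compute $\|X-G(X)\|$ within $\varepsilon/4$ and accept if the result is at most $3\varepsilon/4$. Every accepted point is $\varepsilon$-critical, and every $\varepsilon/2$-critical point is accepted.

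**Theorem 1.** *Suppose that Assumption 1 holds.*

1. *If $\mu\ge8a$, then CRIT is solvable in polynomial time.*
2. *If $0<\mu<8a$, then CRIT is CLS-complete.*

The content of the theorem is the hardness in part 2. The upper bounds are standard.

**Proposition 1.** *CRIT belongs to CLS, and it is solvable in polynomial time if $\mu\ge8a$.*

*Proof.* The map $G$ is $8/\mu$-Lipschitz. By (2), it takes values in the box $\{X:\|X-Y\|_\infty\le7/\mu\}$. Finding an approximate fixed point of a Lipschitz self-map of a box, given a polynomial-time approximation of the map, is in PPAD [8, 20].

For membership in PLS, take an exponentially fine grid in this box. The cost of a grid point $X$ is $f(X)$, computed within $\mu\varepsilon^2/100$. Its neighbor is a grid point so close to $G(X)$ that the two values of $f$ differ by at most $\mu\varepsilon^2/100$. By (3), a local optimum is $\varepsilon/2$-critical. Lemma 1 now gives membership in CLS.

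If $\mu\ge8$, then $\frac\mu2\|\cdot-Y\|^2-f_2$ is convex, and hence so is $f$. The ellipsoid method minimizes $f$ within $\mu\varepsilon^2/8$, and (3) applies. ∎

**Remark 1.** By (4), part 2 also shows that it is CLS-hard to find $X$ with $\operatorname{dist}(0,\partial f(X))\le\varepsilon$. It concerns all algorithms. In particular, it covers the inertial methods of [7, 23] with any efficiently computable choice of step-sizes and DC decomposition.

**Remark 2.** The tolerance must be written in binary, since (3) gives an iteration bound polynomial in $1/\varepsilon$. The hard images have entries of polynomial bit length but exponential magnitude. After an affine rescaling their entries lie in $[0,1]$. In that form $\mu$ and $a$ are part of the input, with their ratio fixed.

## 4 Construction of diodes

For a finite set $S\subset\mathbb Z^2$, let $\mathcal R_S(x)=\sum_{T\subset S}\Phi(D_Tx)$. A pixel $o\in S$ is a *port* if it is the only pixel in the lowest row of $S$ and $o+(-1,2)\notin S$.

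**Definition 1.** A *diode* consists of a set $S$ with a port $o$, vectors $x^*,\beta,u\in\mathbb R^S$ with $u_o>0$, and a constant $c>0$, with the following property. Whenever

$$
e\in\mu z-\beta+\partial\mathcal R_S(x^*+z),\qquad\|e\|\le c,\tag{5}
$$

we have

$$
\langle e,z\rangle\ge c\big(\|z\|^3+\operatorname{dist}(z,\mathbb R_+u)^2\big),\tag{D1}
$$

$$
\langle e,u\rangle\le c^{-1}(\|z\|+\|e\|)^{3/2}.\tag{D2}
$$

By (2), every $z$ in (5) is bounded by a constant.

One may regard $e$ as an external force and $z$ as the resulting displacement. To first order, the patch moves freely along the half-line $\mathbb R_+u$ and resists every other motion. The name refers to the representation of quadratic programs by electrical networks [6]. It is essential that (D1) holds for *all* solutions of (5), because a distant equilibrium would give an unwanted critical point.

**Example 1.** Let $\mu=3$ and let $S$ be one triangle. Take $x^*=0$, $\beta=(-2,1,1)/\sqrt2$ and $u=\beta/3$, with the apex listed first. At $z=tu$ the energy $\frac\mu2\|z\|^2-\langle\beta,z\rangle+\mathcal R_S(z)$ equals $t^2/2-t+\phi(|t|)$. It is of order $t^3$ for small $t>0$, and of order $|t|$ for small $t<0$.

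**Theorem 2.** *Let $a=1$. For both penalties and every rational $\mu\in(0,8)$, there is a diode whose vectors have real algebraic entries.*

For fixed $S$, Definition 1 is a first-order condition over the reals with rational coefficients. By the Tarski–Seidenberg transfer principle, it suffices to construct a diode with real entries. Propositions 2 and 3 do this.

### 4.1 Diodes for $0<\mu\le3$

Put $\bar\psi(r)=\psi(\min\{r,2/3\})$. This function is concave, nondecreasing and subadditive. Since $\psi(2/3)=\psi(6)=3/8$, we have $\psi\ge\bar\psi$ on $[0,6]$.

**Lemma 3.** *Let $M$ be a positive definite $2\times2$ matrix with condition number at most 3. Let $p$ be a unit vector with $\langle p,Mp\rangle=1$. Then, for some $c>0$,*

$$
\gamma(v):=\langle v,Mv\rangle+\bar\psi(\|v\|)-\langle p,v\rangle\ge c\|v\|^3\qquad(\|v\|\le6).
$$

*Proof.* The Kantorovich inequality gives $\langle p,M^{-1}p\rangle\le4/3$. Hence $\gamma(v)\ge3/8-1/3$ when $\|v\|\ge2/3$.

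Let $r=\|v\|\le2/3$, and let $\vartheta\in[-\pi,\pi]$ be the angle from $p$ to $v$. Then

$$
\gamma(v)=r\,b(r,\vartheta),\qquad b(r,\vartheta)=q(\vartheta)r+\chi(r)-\cos\vartheta,
$$

where $q$ is the quadratic form of $M$ on the unit circle. If $k_1\le k_2$ are the eigenvalues of $M$, then $q(0)=1$ and $|q'|/q\le(k_2-k_1)/\sqrt{k_1k_2}\le2/\sqrt3$.

We claim that $b>0$ except at $(0,0)$. This is clear if $\vartheta=0$ or $|\vartheta|>\pi/2$. Otherwise put $y=\exp(-2|\vartheta|/3^{3/2})$, so that $q\ge y^3$. The arithmetic-geometric mean inequality gives

$$
qr+\chi(r)\ge2y^3(1+r/2)+(1+r/2)^{-2}-2y^3\ge3y^2-2y^3\ge1-3(1-y)^2.
$$

On $[0,\pi/2]$ we have $y\le\cos(\vartheta/2)$, because the left side is convex, the right side is concave, and the inequality holds at both ends. Since $2/3<1/\sqrt2$, comparing derivatives yields $\sqrt3(1-y)<\sqrt2\sin(|\vartheta|/2)$. Thus $3(1-y)^2<1-\cos\vartheta$, which proves the claim.

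The Taylor expansion of $b$ at the origin starts with $\frac34r^2+q'(0)r\vartheta+\frac12\vartheta^2$. This form is positive definite, since $q'(0)^2\le4/3<3/2$. By compactness, $b\ge cr^2$. ∎

**Proposition 2.** *A diode exists for every $0<\mu\le3$.*

*Proof.* **Step 1: the patch.** Let $T_0$ be the triangle with apex $o_0=(0,0)$ and legs $o_1=(1,0)$, $o_2=(0,1)$. For $j=0,1,2$, the *arm* $S_j$ consists of $o_j$ and $l_j\ge0$ further triangles. For $1\le i\le l_j$, their apexes are

$$
(0,-i)\ \text{ in }S_0,\qquad(i,0)\ \text{ in }S_1,\qquad(-i,1)\ \text{ in }S_2.
$$

The arms are disjoint, and $S_j$ has $m_j=2l_j+1$ pixels. Their union $S$ contains no other triangle.

For $z\in\mathbb R^S$, let $\zeta_j$ be the mean of $z$ on $S_j$, and put $v=v(z)=(\zeta_1-\zeta_0,\zeta_2-\zeta_0)$. Let $\mathcal L$ be the plane of vectors that are constant on each arm and have mean zero on $S$. Let $z^\perp$ be the component of $z$ orthogonal to $\mathcal L$. Then

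$$
\mu\|z\|^2=\mu\|z^\perp\|^2+\langle v,Mv\rangle,\qquad
\langle v,Mv\rangle:=\mu\Big(m_1v_1^2+m_2v_2^2-\frac{(m_1v_1+m_2v_2)^2}{m_0+m_1+m_2}\Big).
$$

Given a unit vector $p$, put $x^*=0$, define $\beta$ by $\langle\beta,z\rangle=\langle p,v(z)\rangle$, and let $u\in\mathcal L$ satisfy $v(u)=p$. Put $o=(l_1+1,0)$.

**Step 2: the parameters.** If $1\le\mu\le3$, take $m_0=m_1=m_2=1$. The eigenvalues of $M$ are $\mu/3$ and $\mu$, so some unit $p$ satisfies $\langle p,Mp\rangle=1$. Here $u_o=(2p_1-p_2)/3$. We make it positive by swapping the coordinates of $p$ and changing its sign if necessary.

Now let $\mu<1$. If $1/\mu$ is an odd integer, take $m_1=m_2=1/\mu$ and $p=(1,-1)/\sqrt2$. Otherwise take odd integers $m_2<1/\mu<m_1=m_2+2$. As $m_0\to\infty$, we have $M\to\mu\operatorname{diag}(m_1,m_2)$. So for large $m_0$ there is a unit $p$ with $\langle p,Mp\rangle=1$ and $p_1>0>p_2$, and both coordinates stay away from zero as $m_0\to\infty$. In either case, fix $m_0$ so large that:

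- $u_o>0$ and $24|M_{12}|\le\min\{p_1,-p_2\}$;
- the value of $\beta$ on $S_0$ lies between its values on $S_1$ and $S_2$;
- the condition number of $M$ is at most 3.

The last condition needs comment only for $(m_1,m_2)=(3,1)$, where the condition number is $3-6/m_0+O(m_0^{-2})$. In all cases $o$ is a port.

**Step 3: an a priori bound.** Let (5) hold. Write $w_T=D_Tz$ and $e=\mu z-\beta+\sum_TD_T^\top\xi_T$ with $\xi_T\in\partial\Phi(w_T)$. If $U$ is the set on which $z$ is maximal, then $\langle\xi_T,D_T\mathbf 1_U\rangle\ge0$ for every $T$. Summing the equation over $U$ gives $\mu\max z\le\max\beta+\|e\|$. The minimum is treated in the same way.

The oscillation of $\beta/\mu$ is at most $\sqrt5$ if $\mu\ge1$. If $\mu<1$, it is at most $1/(\mu m_1)+1/(\mu m_2)\le4$. Hence, for small $\|e\|$,

$$
\|v\|\le6\quad\text{and}\quad\|w_T\|\le6\ \text{ for all }T.
$$

Put $\Gamma=\langle e,z\rangle$, $w_0=w_{T_0}$, $\Sigma=\sum_T\|w_T\|$ and $\Sigma'=\Sigma-\|w_0\|$. By (1) and the subadditivity of $\bar\psi$,

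$$
\Gamma\ge\mu\|z^\perp\|^2+\langle v,Mv\rangle-\langle p,v\rangle+\bar\psi(\Sigma).\tag{6}
$$

**Step 4: cubic growth.** Suppose that $\mu<1$. The edges of each arm form a tree rooted at $o_j$. In each triangle of the arm, one edge has one pixel beyond it, and the other has at most $m_j-1$. Therefore

$$
|\zeta_j-z_{o_j}|\le\frac{\sqrt{(m_j-1)^2+1}}{m_j}\sum_{T\subset S_j}\|w_T\|.
$$

The factor is less than 1 whenever the sum is nonempty. A unit vector $\eta$ with $\eta_1\eta_2\le0$ satisfies $|\eta_1|,|\eta_2|,|\eta_1+\eta_2|\le1$. For every such vector,

$$
\langle\eta,v\rangle\le\langle\eta,w_0\rangle+(1-c)\Sigma'.\tag{7}
$$

Let $v^\circ=(v_1^+,-v_2^-)$ and $h=v-v^\circ$. By (7), $\|v^\circ\|\le\Sigma$. The vectors $v^\circ$ and $h$ have disjoint supports, so $2|\langle v^\circ,Mh\rangle|\le12|M_{12}|\|h\|$. Also $-\langle p,h\rangle\ge\min\{p_1,-p_2\}\|h\|$. Thus (6) gives

$$
\Gamma\ge\mu\|z^\perp\|^2+\gamma(v^\circ)+c\|h\|.
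$$

For $\mu\ge1$ the same inequality holds with $v^\circ=v$ and $h=0$, because $\Sigma=\|v\|$. By Lemma 3 and the boundedness of $z$, in both cases

$$
\Gamma\ge c(\|z^\perp\|^2+\|z\|^3).\tag{8}
$$

**Step 5: conclusion.** Put $N=\Sigma-\langle p,v\rangle$. By (7), or trivially if $\mu\ge1$,

$$
N\ge\|w_0\|-\langle p,w_0\rangle+c\Sigma'.
$$

Clearly $N\le C\|z\|$, and $\phi'(r)\ge1-r$ gives $N\le\Gamma+C\|z\|^2$. Moreover, $\|v-w_0\|\le C\Sigma'$ and

$$
\big\|w_0-\|w_0\|p\big\|^2=2\|w_0\|\big(\|w_0\|-\langle p,w_0\rangle\big).
$$

It follows that

$$
\big\|v-\|w_0\|p\big\|^2\le C\|z\|N\le C(\|z\|\Gamma+\|z\|^3).\tag{9}
$$

Together, (8) and (9) give $\big\|z-\|w_0\|u\big\|^2\le C\Gamma$, and (D1) follows.

Finally, $D_{T_0}u=p$, and $D_Tu=0$ for all other $T$. Therefore

$$
\langle e,u\rangle=\langle Mp,v\rangle-1+\langle\xi_{T_0},p\rangle
\le\|w_0\|-1+\phi'(\|w_0\|)+C\big\|v-\|w_0\|p\big\|.
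$$

Now (1), (9) and $\Gamma\le\|e\|\|z\|$ imply (D2). ∎

### 4.2 Diodes for $3<\mu<8$

In this range the energy of a single triangle is strongly convex, so we use a checkerboard mode on a larger patch. A jump along one side of the patch tunes the curvature of this mode to zero.

Let $\Delta_n=\{(i,j):i,j\ge0,\ i+j\le n\}$, and let $\lambda_n$ be the largest eigenvalue of the graph Laplacian $\sum_{T\subset\Delta_n}D_T^\top D_T$. Then $\lambda_1=3$. Also $\lambda_n\uparrow8$, because these graphs contain arbitrarily large square grids.

**Proposition 3.** *A diode exists for every $3<\mu<8$.*

*Proof.* **Step 1: the patch.** If $\mu\le4$, put $n=1$ and $k=0$. If $\mu>4$, choose $n$ with $\lambda_n<\mu\le\lambda_{n+1}$ and put $k=n$.

Let $a_i=(n-i,i)$ and $b_i=(n+1-i,i)$. Let $S$ be the union of $\Delta_n$ and the *outer* triangles $\{a_i,b_i,b_{i+1}\}$, $0\le i\le k$. Every other triangle of $S$ lies in $\Delta_n$ and is called *inner*. The pixel $o=b_0$ is a port. Three spectral facts hold:

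- The Laplacian of the inner triangles has norm $\lambda_n<\mu$.
- The Laplacian of all triangles has norm at least $\mu$. For $\mu\le4$, this follows from the presence of a vertex of degree three.
- The Laplacian of the outer triangles has norm less than $\mu$. Indeed, their edges form a path, so the norm is less than 4, and it equals 3 when $k=0$.

Multiply the coordinate $(i,j)$ of every vector by $(-1)^{i+j+n+1}$. This leaves the port coordinate unchanged. Up to sign, it turns $D_T$ into

$$
B_Tz=(z_{i,j}+z_{i+1,j},\ z_{i,j}+z_{i,j+1}).
$$

Since $\Phi$ is even, we may work with $B_T$ for the rest of the proof.

**Step 2: the base point.** We construct $x^*$ and an entrywise positive vector $u$ such that

$$
B_Tx^*=r_Tp_T,\qquad\sum_T\theta_TB_T^\top B_Tu=\mu u,\tag{10}
$$

where $r_T\ge0$, $p_T=B_Tu/\|B_Tu\|$ and $\theta_T=-\phi''(r_T)$. On inner triangles we shall have $r_T=0$, and hence $\theta_T=1$.

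Let $\mathcal U$ be the compact convex set of probability vectors on $S$ whose entries on $\Delta_n$ are at least $c_1$. The constant $c_1>0$ is fixed below. For $u\in\mathcal U$ and $s\ge0$, define $x^*=0$ on $\Delta_n$ and

$$
x^*_{b_0}=s,\qquad x^*_{b_{i+1}}=x^*_{b_i}\,\frac{u_{a_i}+u_{b_{i+1}}}{u_{a_i}+u_{b_i}}.
$$

This ensures the first identity in (10).

The matrix $\sum_T\theta_TB_T^\top B_T$ is nonnegative and irreducible. Its Perron eigenvalue is continuous in $(u,s)$ and strictly decreasing in $s$. It is at least $\mu$ at $s=0$ and tends to $\lambda_n<\mu$ as $s\to\infty$. So it equals $\mu$ at a unique $s(u)$, which depends continuously on $u$. Let $u'$ be the corresponding Perron probability vector. It also depends continuously on $u$.

The eigenvalue equation gives $\mu u'_b\ge u'_{b'}$ whenever $b,b'$ are joined by an inner edge. It also gives $(\mu-2)u'_{b_i}\le2\max_{\Delta_n}u'$. Thus the entries of $u'$ on $\Delta_n$ have a positive lower bound that is independent of $u$ and $c_1$. Take this bound as $c_1$. By Brouwer's theorem, the map $u\mapsto u'$ has a fixed point, and it satisfies (10).

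Put $\xi_T^*=\phi'(r_T)p_T$ and $\beta=\sum_TB_T^\top\xi_T^*$. With $w_T=B_Tz$, relation (5) becomes

$$
e=\mu z+\sum_TB_T^\top(\xi_T-\xi^*_T),\qquad\xi_T\in\partial\Phi(r_Tp_T+w_T).\tag{11}
$$

If $\|e\|\le1$, then (2) gives $\|z\|_\infty<8/3$. Hence $\|w_T\|<8$.

**Step 3: estimates for one triangle.** Let $T$ be inner, and put $t=\|w_T^+\|$. Since $p_T\ge0$ and $\psi$ is unimodal,

$$
\langle\xi_T-\xi_T^*,w_T\rangle\ge\psi(\|w_T\|)-t\ge\min\{\psi(t),\psi(8)\}-t\ge-t^2+ct^3.\tag{12}
$$

The last step uses $\psi(8)>1/4\ge t-t^2$ and $\chi(t)\ge1-t+ct^2$ on $[0,8]$.

For any $T$, put $h_T(r)=\phi'(r)+\theta_Tr$. This function is convex, with $h_T'(r_T)=0$ and $h_T'\ge\theta_T-1$. Put $v=r_Tp_T+w_T$ and $r=\|v\|$. Then $\|\xi_T+\theta_Tv\|\le h_T(r)$ and $\langle\xi_T+\theta_Tv,v\rangle=rh_T(r)$. By the Cauchy–Schwarz inequality,

$$
\langle\xi_T-\xi_T^*+\theta_Tw_T,w_T\rangle\ge(h_T(r)-h_T(r_T))(r-r_T).
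$$

The right side is nonnegative if $r\ge r_T$. Otherwise it is at least $-(1-\theta_T)(r_T-r)^2$, and $r_T-r\le-\langle p_T,w_T\rangle\le\|w_T^-\|$. In both cases,

$$
\langle\xi_T-\xi_T^*,w_T\rangle\ge-\theta_T\|w_T^+\|^2-\|w_T^-\|^2.\tag{13}
$$

**Step 4: conclusion.** We have $w_T^\pm\le B_Tz^\pm$ entrywise. Pair (11) with $z$, and use (12) for inner triangles and (13) for outer ones. This gives

$$
\langle e,z\rangle\ge\Big(\mu\|z^+\|^2-\sum_T\theta_T\|B_Tz^+\|^2\Big)+\Big(\mu\|z^-\|^2-\sum_{T\text{ outer}}\|B_Tz^-\|^2\Big)+c\sum_{T\text{ inner}}\|w_T^+\|^3.
$$

The first bracket is at least $c\operatorname{dist}(z^+,\mathbb R_+u)^2$, because $\mu$ is the simple top eigenvalue in (10). The second is at least $c\|z^-\|^2$, by Step 1. So their sum is at least $c\operatorname{dist}(z,\mathbb R_+u)^2$.

For any inner $T$, the vector $B_Tu$ has positive entries. Hence $\|z\|\le C(\operatorname{dist}(z,\mathbb R_+u)+\|w_T^+\|)$. As $z$ is bounded, (D1) follows.

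Finally, (10) and (11) give

$$
\langle e,u\rangle=\sum_T\|B_Tu\|\,\langle p_T,\xi_T-\xi_T^*+\theta_Tw_T\rangle
\le\sum_T\|B_Tu\|\big(h_T(\|r_Tp_T+w_T\|)-h_T(r_T)\big)\le C\|z\|^2.
$$

This implies (D2), and completes the proof of Theorem 2. ∎

## 5 Hardness analysis

### 5.1 Copositive quadratic programs on a grid

The problem GRID has variables indexed by a rectangular grid $\mathcal A$. Its input is a rational symmetric matrix $A$, a rational vector $g$ and a rational $\delta\in(0,1)$. The off-diagonal entries of $A$ vanish except between grid neighbors, and it is promised that

$$
\langle t,At\rangle\ge\|t\|^2\quad\text{for all }t\ge0.\tag{14}
$$

The task is to find $t$ such that

$$
t\ge0,\qquad At+g\ge-\delta\mathbf 1,\qquad\langle t,At+g\rangle\le\delta.\tag{15}
$$

**Lemma 4.** *GRID is CLS-hard.*

*Proof.* We reduce from Lemma 2. Crossings are removed by cancellation, as in the gadgets of Oliveira and Terhal [19].

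Arrange $k\times k$ blocks of size $3\times3$. Each block has a center variable $o$, side variables $s_1,s_2,s_3,s_4$ (left, top, right, bottom), and a corner variable $m_l$ between $s_l$ and $s_{l+1}$, with indices modulo 4. In each block impose

$$
s_1-s_3=0,\qquad s_2-s_4=0,\qquad s_1+s_2+s_3+s_4-o=0,\qquad m_l-s_l+s_{l+1}=1.
$$

Equate the facing side variables of adjacent blocks. In the diagonal blocks also impose $m_1=1$. Finally, add one column on the left. A variable of this column adjacent to some $s_1$ must equal $1-s_1$, and the others must vanish.

Write the system as $Et=b$. In $\|Et-b\|^2$, every product of two different side variables of one block cancels. All remaining cross terms join grid neighbors.

The polytope $P=\{t\ge0:Et=b\}$ is an affine copy of $[0,1]^k$. Indeed, in block $(i,j)$ we have $s_1=s_3=x_i$ and $s_2=s_4=x_j$, and all other variables are then determined. In that block $x_ix_j=o^2/8-(s_1^2+s_2^2)/2$. Hence $q_0$ is the restriction to $P$ of a separable quadratic $q$.

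Choose an integer $h\ge1$ of polynomial bit length that bounds $\|\nabla^2q\|$, $\max_P\|\nabla q\|$ and $\max_P\|t\|_1$, and such that

$$
\operatorname{dist}(t,P)\le h\|Et-b\|,\qquad\|t\|\le h\|Et\|\qquad(t\ge0).
$$

This is possible by Hoffman's bound [14] and Cramer's rule. The second inequality uses the boundedness of $P$.

For $K\ge2h^3$, define $At+g=\nabla q(t)+KE^\top(Et-b)$ and $\delta=1/K$. Then (14) holds. Let $t$ satisfy (15), and put $\rho=\|Et-b\|$. For every $t'\in P$,

$$
\langle\nabla q(t),t'-t\rangle\ge K\rho^2-2h/K.\tag{16}
$$

Let $\bar t$ be the projection of $t$ onto $P$, which is computable in polynomial time. Taking $t'=\bar t$ gives $K\rho^2\le h^2\rho+h^3\rho^2+2h/K$, so $\rho\le4h^2/K$. By (16), $\langle\nabla q(\bar t),t'-\bar t\rangle\ge-Ch^5/K$ for all $t'\in P$.

Put $\tau=(Ch^5/K)^{1/2}$. The point $x\in[0,1]^k$ that corresponds to $\bar t$ satisfies $\langle\nabla q_0(x),x'-x\rangle\ge-\tau^2$ for all $x'\in[0,1]^k$. Round each coordinate within $\tau$ of $0$ or $1$ to that value. The result solves the problem of Lemma 2 with tolerance $(1+\sqrt k\,\|\nabla^2q_0\|)\tau$. This is at most $\delta_0$ for some $K$ of polynomial bit length. ∎

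### 5.2 A network of diodes

Fix a diode from Theorem 2 and an instance of GRID. Let $W\ge\|A\|+\|g\|+|\mathcal A|$ be an integer of polynomial bit length.

**Layout.** Let $d_1=(0,1)$, $d_2=(-1,0)$ and $d_3=(1,-1)$. Let $L$ be an even constant that is large compared with the diameter of the diode. From each point of the lattice generated by $L(d_1-d_2)$ and $L(d_1-d_3)$, draw three straight *wires* of $L$ steps in the directions $d_1,d_2,d_3$. They form a honeycomb, and contracting its horizontal wires gives a square grid.

Keep one horizontal wire for each $\alpha\in\mathcal A$, and keep the wires that join them. Place a copy of the diode so that its port lies directly above the midpoint of each horizontal wire. Join the port to that midpoint by one vertical step, called the *stem*.

Each step of a wire or stem lies in exactly one triangle, called a *link*. The third pixel of a link is its *control*. Enclose the construction in a rectangular image with a margin of two pixels, and call all unused pixels *background*.

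**Lemma 5.** *The controls are distinct and belong to no wire or diode. Every triangle is a link, lies in one diode, or contains a background pixel.*

*Proof.* A straight wire and its controls occupy two adjacent rows, columns or antidiagonals. The only triangles in this strip are its links.

At a junction at the origin with directions $d_1,d_2,d_3$, the wire pixels are $(0,j),(-i,0),(i,-i)$. The controls are $(1,j),(-i,1),(i-1,-i)$. Here $j\ge0$ and $i\ge1$, and all these pixels are distinct. Those that are not apexes of links are $(1,j),(-i,1),(i,-i)$. Their triangles contain the background pixels $(2,j),(-i,2),(i+1,-i)$, respectively. The other type of junction is obtained by transposition.

At a stem, the control is $o+(0,1)$. The two other triangles that contain it also contain $o+(-1,2)$ or $o+(0,2)$. Both are background pixels, by the definition of a port. ∎

**Couplings.** Give the wire pixels and ports alternating *levels* $0$ and $1$. This is possible because $L$ is even. The level of each control is set by a parameter $s\in[-1,1]$, as follows.

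- If a link joins its apex to a leg, its level gradient is $\pm(1,s)$, up to the order of the coordinates.
- If a link joins its two legs, its level gradient is $\pm(s,s+1)$.

For a large integer $R$, let $X^*$ equal $R$ times the level on all these pixels. Put

$$
V(X)=\sum_{T\text{ link}}\Phi(D_TX),\qquad H=\nabla^2V(X^*),\qquad\omega=\nu^\nu R^{-\nu-1},\qquad d=2L+2.
$$

Let $\mathcal P$ be the set of ports, and let $\mathcal Q$ be the set of wire and control pixels. The linearized network acts on the ports through the Schur complement

$$
\Lambda=H_{\mathcal{PP}}-H_{\mathcal{PQ}}(\mu I+H_{\mathcal{QQ}})^{-1}H_{\mathcal{QP}}.
$$

**Lemma 6.** *There is a rational constant $c_0\in(0,1)$ with the following property. For $R\ge C$, one can compute rational control parameters, in time polynomial in $\log R$ and the input length, such that*

$$
\Lambda=\sigma(A+\Xi),\qquad\sigma=c_0\omega^d/W,\qquad\|\Xi\|\le CW/R.
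$$

*Proof.* Uniformly over the level gradients $v$ in use,

$$
\nabla^2\Phi(Rv)=\omega\Big(\frac{\|v\|^2I-(\nu+1)vv^\top}{\|v\|^{\nu+3}}+O(1/R)\Big).
$$

Thus the entry of $H$ between the two ends of a link is $\omega(J(s)+O(1/R))$. For the two types of link, $\|v\|^{\nu+3}J(s)$ equals

$$
\nu+(\nu+1)s-s^2\qquad\text{and}\qquad-(\nu+1)s(s+1),
$$

respectively. Both functions take both signs on $[-1,1]$.

The diagonal entry of $H$ at a port is $\omega(J_0(s)+O(1/R))$, where $s$ is the parameter of its stem and

$$
\|v\|^{\nu+3}J_0(s)=2+2s^2-(\nu+1)(1+s)^2.
$$

The function $J_0$ has a simple zero at $s_0=0$ if $\nu=1$, and at $s_0=2\sqrt2-3$ if $\nu=2$. In both cases $J(s_0)>0$.

Since $\|H\|\le C\omega$, we can expand $\Lambda$ in a Neumann series. Let $\Lambda'$ collect the terms with at most $d$ factors of $H$. Then $\|\Lambda-\Lambda'\|\le C\omega^{d+1}$. Each entry of $\Lambda'$ is a sum over walks of length at most $d$ through the links.

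Ports of grid neighbors are at distance $d$, with a unique shortest path. Any other two ports are at distance at least $3L+2>d$. Controls give no shortcuts, because each lies in only one link. Hence $\Lambda'_{\alpha\alpha'}=0$ for distinct non-neighbors. For neighbors, it equals $(-\mu)^{1-d}$ times the product of the entries of $H$ along the shortest path.

Designate one link in each non-horizontal wire. Give all other wire links fixed rational parameters with $J\ne0$. If every stem parameter is $s_0+O(1/R)$, then for neighbors

$$
\Lambda'_{\alpha\alpha'}=\omega^d\big(k_{\alpha\alpha'}J(s_{\alpha\alpha'})+O(1/R)\big).
$$

Here $s_{\alpha\alpha'}$ is the designated parameter, and $k_{\alpha\alpha'}$ belongs to a fixed finite set of nonzero algebraic numbers. For small $c_0$, bisection gives parameters with $k_{\alpha\alpha'}J(s_{\alpha\alpha'})=c_0A_{\alpha\alpha'}/W+O(1/R)$.

It remains to choose the stem parameters $s_\alpha$. A closed walk of length at most $d$ from one port cannot reach another stem. So $\Lambda'_{\alpha\alpha}$ depends on no stem parameter other than $s_\alpha$. It is Lipschitz in $s_\alpha$ and equals $\omega(J_0(s_\alpha)+O(1/R))$. Therefore $\Lambda'_{\alpha\alpha}-\sigma A_{\alpha\alpha}$ changes sign on $[s_0-C/R,s_0+C/R]$. Bisection, applied separately to each stem, makes it $O(\omega^{d+1})$.

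Each row of $\Lambda'-\sigma A$ now has at most five nonzero entries, all of size $O(\omega^d/R)$. The lemma follows. ∎

### 5.3 Proof of Theorem 1

By Proposition 1 and Lemma 4, it remains to reduce GRID to CRIT for $\mu<8$.

**The instance.** Take $R=\lceil C_1W^3/\delta\rceil$ with a large constant $C_1$, and apply Lemma 6. Put

$$
\eta=\sigma^3,\qquad\varepsilon=\sigma^8.
$$

On each diode, let $X^*$ be $x^*$ plus the constant that gives the port its prescribed value. Adding this constant does not change $\mathcal R_S$. Give the background pixels distinct positive multiples of an integer $R'$, which is chosen below.

Let $\hat\beta$ equal $\beta$ on each diode and vanish elsewhere. Let $\hat g$ equal $g$ on the ports and vanish elsewhere. Choose a rational image $Y$ such that

$$
\big\|\mu(Y-X^*)-\hat\beta-\nabla V(X^*)+\sigma\eta\hat g\big\|\le\varepsilon.\tag{17}
$$

The diode consists of fixed algebraic numbers. So $Y$ is computable in polynomial time, provided that $R'$ has polynomial bit length.

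**Localization.** Let $X$ be any $\varepsilon$-critical point, and write $G(X)=X^*+z$. By (4), $f$ has a subgradient of norm at most $8\varepsilon$ at $X^*+z$. Hence (2) and (17) give $\|z\|_\infty\le C$.

Every nontrivial term of (P) that involves a background pixel therefore has a gradient of norm at least $R'-CR$. Since $\phi'(r)\le1/r$, we can fix $R'$ of polynomial bit length so that these terms together contribute at most $\varepsilon$ to the subgradient. By Lemma 5, only the diodes and the links remain.

Let $z^\alpha$ be the restriction of $z$ to diode $\alpha$, and let $y=z_{\mathcal P}$. Put $F=\nabla V(X^*+z)-\nabla V(X^*)$. On $\mathcal Q$, criticality reads

$$
\mu z_{\mathcal Q}+F_{\mathcal Q}=O(\varepsilon).
$$

The second and third derivatives of each link term are $O(\omega)$ in the region considered. Hence $\|z_{\mathcal Q}\|\le C(\omega\|y\|+\varepsilon)$ and $F=Hz+O(\omega\|y\|^2+\varepsilon)$. Eliminating $z_{\mathcal Q}$ gives

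$$
\tau:=-F_{\mathcal P}-\sigma\eta g=-\sigma\big((A+\Xi)y+\eta g\big)+O(\omega\|y\|^2+\varepsilon).\tag{18}
$$

On diode $\alpha$, criticality is relation (5) for $z^\alpha$ with

$$
e^\alpha=\tau_\alpha\mathbf 1_{\{o\}}+O(\varepsilon).
$$

Only the stem contributes to $F$ at a port, so $|\tau_\alpha|\le C\omega$. Thus the smallness condition in (5) holds.

**Size of the solution.** Put $\rho^2=\sum_\alpha\operatorname{dist}(z^\alpha,\mathbb R_+u)^2$. Sum (D1) over all diodes and use (18). We have $\sum_\alpha\|z^\alpha\|^3\ge\|y\|^3/\sqrt W$, and $\omega\sqrt W$ is small. So the cubic terms absorb the error $O(\omega\|y\|^3)$, and we obtain

$$
c\rho^2+\sigma\langle y,(A+\Xi)y+\eta g\rangle\le CW\varepsilon.\tag{19}
$$

Since $u_o>0$, we have $\|y^-\|\le\rho$. By (14) and $\|A\|\le W$,

$$
\langle y,Ay\rangle\ge\tfrac12\|y\|^2-4W^2\|y^-\|^2.
$$

For large $C_1$, both $\sigma W^2$ and $\|\Xi\|$ are small. Then (19) implies

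$$
\tfrac c2\rho^2+\tfrac\sigma4\|y\|^2\le\sigma\eta W\|y\|+\sigma\eta^2.
$$

Consequently,

$$
\|y\|\le CW\eta,\qquad\rho\le CW\eta\sqrt\sigma.\tag{20}
$$

It follows that $\|z^\alpha\|\le C(|y_\alpha|+\rho)\le CW\eta$. By (18), also $\|e^\alpha\|\le CW\eta$.

**Recovering a solution of GRID.** By (D2), $\tau_\alpha\le C((W\eta)^{3/2}+\varepsilon)$. Put $t=y/\eta$. Dividing (18) by $\sigma\eta$ and (19) by $\sigma\eta^2$ gives

$$
(A+\Xi)t+g\ge-CW^2\sqrt\sigma\,\mathbf 1,\qquad\langle t,(A+\Xi)t+g\rangle\le CW\sigma.
$$

By (20), $\|t\|\le CW$ and $\|t^-\|\le CW\sqrt\sigma$.

From $X$ we compute the rational vector $\hat t=\eta^{-1}(X_{\mathcal P}-X^*_{\mathcal P})^+$. It satisfies $\|\hat t-t\|\le\|t^-\|+\varepsilon/\eta\le CW\sqrt\sigma$. Since $\sqrt\sigma\le C/R$ and $\|\Xi\|\le CW/R$, we conclude that

$$
\hat t\ge0,\qquad A\hat t+g\ge-\frac{CW^3}{R}\mathbf 1,\qquad\langle\hat t,A\hat t+g\rangle\le\frac{CW^3}{R}.
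$$

For large $C_1$ this is (15). The image has $O(|\mathcal A|^2)$ pixels, and $Y$ and $\varepsilon$ have polynomial bit length. Thus GRID reduces to CRIT in polynomial time. ∎

## 6 Conclusion and perspective

Under Assumption 1, computing an approximate critical point of (P) takes polynomial time for $\mu\ge8a$ and is CLS-complete for every $\mu<8a$. Larger inertial step-sizes can reduce iteration counts, as observed in [23]. In the nonconvex range they cannot give a worst-case running time polynomial in the size of $Y$ and in $\log(1/\varepsilon)$, unless all of CLS is solvable in polynomial time.

Several questions remain open. The theorem concerns worst-case images and exponentially small tolerances, and it says nothing about images corrupted by random noise. We do not know whether hardness persists when the entries of $Y$ are bounded while $\mu$ and $a$ stay fixed. The proof does not cover the exponential and arctangent penalties of [7, 23]. It also uses both dimensions of the image, so it does not settle the complexity of the one-dimensional signal model.
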